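# A Determinant Bound on the Generalization Error of Kernel Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel eigenvalues usually enter generalization bounds through covering numbers. On noisy data, this costs the square root of the ratio of capacity to sample size. We show that the square root can be avoided for the exact minimizer of a convex loss of one real prediction, penalized by the squared norm in feature space. Let $b$ count the training examples that miss a margin $\gamma\le1$ or fail a curvature condition. Let $G=\sum_i\ln(1+\hat\lambda_i)$, where the $\hat\lambda_i$ are the eigenvalues of the curvature-weighted Gram matrix. For every kernel and sample, there are at most $b+24G/\gamma$ leave-one-out mistakes. For $m$ independent examples from any distribution, with high probability the test error is at most this number divided by $m$, plus sampling terms. For logistic, exponential and squared loss, $b$ is a count of margin errors and $G$ is at most the log-determinant of the Hessian of the training objective. For support vector machines, $b$ counts the multipliers above half the box constraint. The term $24G/\gamma$ is optimal up to the factor 24. The proof rests on the volume of a Voronoi cell.**

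***Index Terms*—Eigenvalues, kernel machines, lattices, leave-one-out error, logistic regression, support vector (SV) machines.**

## I. Introduction

Guo, Bartlett, Shawe-Taylor and Williamson [1], building on [2], bounded the covering numbers of SV machines by a product of the leading eigenvalues of the kernel and a sum of the remaining ones. Their purpose was to quantify how the kernel affects generalization, so that it could be chosen on that basis. Versions based on the observed Gram matrix were developed in [3], [4].

A covering number describes every function the machine might have produced. The resulting bounds, like later uniform bounds [5], [6], contain a term of order $\sqrt{\text{capacity}/m}$ once the training error is bounded away from zero. For uniform margin bounds, that term is unavoidable [6]. In this paper, we study the one function that the machine does produce. A product of eigenvalues still controls its error, and the logarithm of that product enters linearly.

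Let $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a kernel with feature space $\mathcal S$. For each label $y$, let $\ell(y,\cdot)$ be a nonnegative convex function on $\mathbb R$. The loss is either finite everywhere or a hard constraint, equal to $0$ on a closed interval and $\infty$ elsewhere. Given $(x_1,y_1),\dots,(x_m,y_m)$, the machine computes

$$\hat w=\arg\min_{w\in\mathcal S}\ \frac12\|w\|^2+\sum_{j=1}^m\ell\big(y_j,\langle w,\Phi(x_j)\rangle\big).\tag{1}$$

The regularization constant is absorbed in $\ell$. Write $z_j=\Phi(x_j)$, $\ell_j=\ell(y_j,\cdot)$ and $u_j=\langle\hat w,z_j\rangle$. Whenever (1) is feasible, there are multipliers $\alpha_j$ with

$$\hat w=\sum_j\alpha_jz_j,\qquad-\alpha_j\in\partial\ell_j(u_j).\tag{2}$$

Fix a set $E(y)\subset\mathbb R$ of predictions that count as *mistakes*. In classification, $E(y)=\{u:yu\le0\}$. Let $\operatorname{err}(\hat w)$ be the probability of a mistake on a new example.

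Fix also $\gamma\in(0,1]$. Example $j$ is *regular with length* $s_j>0$ if

$$\operatorname{dist}(u_j,E(y_j))\ge\gamma s_j\tag{3}$$

and

$$\ell_j(u_j+\tau)-\ell_j(u_j)+\alpha_j\tau\ \ge\ \frac{|\alpha_j|\,\tau^2}{2s_j+|\tau|}\qquad\text{for all }\tau\in\mathbb R.\tag{4}$$

Condition (3) is a margin condition. Condition (4) says that the loss bends away from its tangent on the scale $s_j$. For the usual smooth losses, one takes $s_j=|\ell_j'(u_j)|/\ell_j''(u_j)$.

Select any collection of regular examples and give them the weights $h_j=|\alpha_j|/s_j$. Call the other examples *exceptional*, give them weight $0$, and let $b$ be their number. With $K$ the Gram matrix and $H=\operatorname{diag}(h_j)$, put

$$G=\ln\det\big(I+H^{1/2}KH^{1/2}\big),\qquad B=b+\frac{24}{\gamma}\,G.\tag{5}$$

The multipliers, the selection and the lengths may all depend on the sample.

**Theorem 1 (Main Result):** Fix any kernel, a loss as above, the sets $E(y)$, and $\gamma\in(0,1]$.

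1) For every sample on which (1) is feasible, the number of leave-one-out mistakes is at most $B$.

2) Let $m\ge2$ examples be drawn independently from any distribution, and let $0<\delta<1$. Each of the following holds with probability at least $1-\delta$:

$$\operatorname{err}(\hat w)\le\frac{B+\sqrt{2Bt}+26\,t/\gamma}{m},\qquad t=\ln\frac{m^3}{\delta},\tag{6}$$

$$\operatorname{err}(\hat w)\le\frac{3B+(48/\gamma)\big(2+\ln(1/\delta)\big)}{m}.\tag{7}$$

No bound on the kernel, its eigenfunctions, the labels or the noise is assumed. For kernel logistic regression, (6) implies

$$\operatorname{err}(\hat w)\le\frac bm+\frac{\sqrt{2bt}}m+O\!\left(\frac{\ln\det\nabla^2F(\hat w)+t}{\gamma m}\right),\qquad b=\#\{j:y_ju_j<2\gamma\},$$

where $F$ is the objective in (1). The training margin error has coefficient one. Apart from the $\ln m$ in $t$, the square-root term is the one paid for evaluating a single fixed classifier. The whole cost of fitting is in the last term.

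Several earlier bounds are linear in a measure of complexity.

- *Counts.* The number of support vectors controls the error with high probability [7], [8]. This gives nothing when every example is a support vector, as in logistic regression.
- *Traces.* Leave-one-out and stability bounds [9]–[11] use the diagonal of the Gram matrix, and so do not reflect the decay of its eigenvalues. The same is true of the sharp radius–margin bound of Hanneke and Kontorovich for the hard-margin machine [12], [13].

For the hard-margin machine, (7) contains both kinds of bound up to constants. Declaring the support vectors exceptional gives the count, and $G\le\operatorname{tr}(HK)$ gives the radius–margin bound. For smooth kernels, $G$ is far smaller than the trace.

Log-determinants occur in PAC-Bayesian bounds for Gaussian process classifiers [14]. Those bounds concern a randomized classifier and, on noisy data, contain the square root. They also occur in the analysis of the second-order perceptron [15], which is a different algorithm. Fast spectral rates for the excess surrogate risk of (1) are known under noise or boundedness assumptions; see, for example, [16], [17]. Finally, the Hessian determinant is used in practice to select kernels, through the Laplace approximation to the evidence [18]. Theorem 1 gives it a distribution-free meaning, whether or not that approximation is accurate.

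Section II records conventions and the result of [1]. Section III gives the counting theorem behind Theorem 1 and its consequences, and Section IV gives examples. Appendix A proves Theorem 1, and Appendix B shows in what sense it is sharp.

## II. Definitions and Previous Results

The space $\mathcal S$ is a separable real Hilbert space. We assume that $\Phi$, $\ell$, the mistake relation and the choices made in (5) are measurable. If (1) is infeasible, we set $B=\infty$ and regard (6) and (7) as true. As in [1], there is no unpenalized offset. A penalized offset is obtained by adding a constant to $k$.

Example $j$ is a *leave-one-out mistake* if the machine trained on the other examples makes a mistake on it. A *$q$-random subset* contains each element independently with probability $q$.

Since $G=\ln\det(I+\sum_jh_j\,z_j\otimes z_j)$, the quantity $G$ is nondecreasing in each weight. In particular, for a twice differentiable loss,

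$$h_j\le\ell_j''(u_j)\text{ for all }j\quad\Longrightarrow\quad G\le\ln\det\nabla^2F(\hat w).\tag{8}$$

The following result is quoted only for comparison.

**Theorem 2 ([1]):** Let $k(x,x')=\sum_i\lambda_i\psi_i(x)\psi_i(x')$ be a Mercer kernel with $\lambda_1\ge\lambda_2\ge\cdots$ and $|\psi_i|\le C_k$. For $n\in\mathbb N$, let $j^*$ be the least $j$ with $\lambda_{j+1}<(\lambda_1\cdots\lambda_j/n^2)^{1/j}$, and set

$$\Lambda=\Big(\frac{\lambda_1\cdots\lambda_{j^*}}{n^2}\Big)^{1/j^*},\qquad\epsilon_n^*=6RC_k\Big(j^*\Lambda+\sum_{i>j^*}\lambda_i\Big)^{1/2}.$$

On every finite sample, the functions $\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le R$ have an $\epsilon_n^*$-cover of size at most $n$ in the maximum norm.

## III. Counting Missed Sets

Fix $N$ examples. Call $I\subset\{1,\dots,N\}$ *missed* if (1) is feasible for the examples outside $I$ and its solution makes a mistake on every example in $I$. Let $B_I$ be the quantity (5) for the examples outside $I$. Theorem 1 is a consequence of the following deterministic statement.

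**Theorem 3:** For any $N$ examples and any $0<q\le\gamma/24$,

$$\sum_{I\text{ missed}}q^{|I|}(1-q)^{B_I}\le1.\tag{9}$$

An inequality of this form is classical when each solution is determined by $B_I$ of the examples. It underlies the Clarkson–Shor method [19] and Tuza's inequality for pairs of sets [20]. Theorem 3 says that (5) can play the role of that number even when the solution depends on every example.

We next evaluate (5) for the standard machines.

**Corollary 4:** Theorem 1 holds with the following choices. Here $C>0$, and the first two rows allow $C=\infty$ and use $\gamma=1$. In classification, $y=\pm1$.

| Loss $\ell(y,u)$ | Mistake | Exceptional examples | Other weights $h_j$ |
|---|---|---|---|
| $C(1-yu)_+$ | $yu\le0$ | $\lvert\alpha_j\rvert>C/2$ | $\lvert\alpha_j\rvert$ |
| $C(\lvert y-u\rvert-\epsilon)_+$ | $\lvert y-u\rvert>\epsilon+\rho$, with $\rho>0$ | $\lvert\alpha_j\rvert>C/2$ | $\lvert\alpha_j\rvert/\rho$ |
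| $C\ln(1+e^{-yu})$ | $yu\le0$ | $y_ju_j<2\gamma$ | $\ell_j''(u_j)$ |
| $Ce^{-yu}$ | $yu\le0$ | $y_ju_j<\gamma$ | $\ell_j''(u_j)$ |
| $\frac C2(y-u)^2$ | $\lvert y-u\rvert>\epsilon>0$ | $\lvert y_j-u_j\rvert>\epsilon/(1+\gamma)$ | at most $C$ |

*Proof:* If $\alpha_j=0$, condition (4) follows from (2) for any $s_j$.

In the first two rows, $|\alpha_j|\le C/2$ implies that example $j$ has zero loss. So (3) holds with $s_j=1$ and $s_j=\rho$, respectively. If also $\alpha_j\ne0$, then $u_j$ is at a kink, and both one-sided slopes differ from $-\alpha_j$ by at least $|\alpha_j|$. The left side of (4) is then at least $|\alpha_j\tau|$.

For the next two rows, we use

$$a-1+e^{-a}\ge\frac{a^2}{2+a}\qquad(a\ge0),\tag{10}$$

which is a rearrangement of $\tanh(a/2)\le a/2$. For the exponential loss, take $s_j=1$. The left side of (4) is at least $|\alpha_j|(|\tau|-1+e^{-|\tau|})$, so (10) applies.

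For the logistic loss, we may assume $y_j=1$. Suppose $u_j\ge0$, and take $s_j=1+e^{-u_j}\le2$. The function $-\ell_j'(u)=C/(1+e^u)$ is log-concave, with logarithmic derivative $-1/s_j$ at $u_j$. Hence $-\ell_j'(u_j+\tau)\le\alpha_je^{-\tau/s_j}$. Integrating and applying (10) gives (4) for $\tau\ge0$. Since $\ell_j''(u_j-\tau)\ge\ell_j''(u_j+\tau)$ for $\tau\ge0$, (4) also holds for negative increments.

For the squared loss, take $s_j=|y_j-u_j|$, or $s_j=\epsilon$ if the residual is zero. The left side of (4) is $C\tau^2/2$, and both conditions are immediate. □

For the soft-margin SV machine, the exceptional examples include all margin violators, and possibly some examples on the margin. The latter cannot all be omitted. Take $C=1$ and $2n+1$ copies of an input with $k(x,x)=1$, of which $n+1$ are labeled positive. Only $n$ examples violate the margin, and even with all weights $|\alpha_j|$ the log-determinant is at most $\ln(2n+2)$. Yet every example is a leave-one-out mistake.

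The observed quantity $G$ can be bounded in advance by the eigenvalues of an integral operator.

**Proposition 5:**

1) Under the hypotheses of Theorem 2, with $A=\sum_jh_j$, for all $n$ and $R>0$,

$$G\le\sum_i\ln(1+AC_k^2\lambda_i)\le2\ln n+A\Big(\frac{\epsilon_n^*}{6R}\Big)^2.\tag{11}$$

2) Suppose that the examples are independent and identically distributed, that $\mathbb E\,k(x,x)<\infty$, and that always $h_j\le\bar h$. Let $\mu_i$ be the eigenvalues of the integral operator of $k$ with respect to the input distribution. With probability at least $1-\delta$,

$$G\le\sum_i\ln(1+\bar hm\mu_i)+\ln\frac1\delta.\tag{12}$$

*Proof:* In the Mercer basis, the $i$th diagonal entry of $\sum_jh_jz_j\otimes z_j$ is at most $AC_k^2\lambda_i$. Hadamard's inequality gives the first bound in (11). Minimality of $j^*$ implies $\lambda_{j^*}\ge\Lambda$. Thus, for $i\le j^*$,

$$\ln(1+AC_k^2\lambda_i)\le\ln(\lambda_i/\Lambda)+AC_k^2\Lambda.$$

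The logarithms on the right sum to $2\ln n$. For $i>j^*$, use $\ln(1+a)\le a$.

For the second part, expand $\det(I+\bar hK)$ in principal minors. By the Cauchy–Binet formula and orthonormality of the eigenfunctions, a principal minor of $K$ of order $p$ has mean $p!\sum_{i_1<\dots<i_p}\mu_{i_1}\cdots\mu_{i_p}$. Since $\binom mp\,p!\le m^p$, we get $\mathbb Ee^G\le\prod_i(1+\bar hm\mu_i)$. Markov's inequality gives (12). □

### Proof Outline

The proof of Theorems 3 and 1 has four steps.

1) We exhibit a subset of the unit cube whose volume is exactly the reciprocal of a determinant of the form (5). It is a linear image of a Voronoi cell.
2) We deduce that, with probability at least $(1-q)^{24G/\gamma}$, a $q$-random set of regular examples is dominated by the remaining ones, simultaneously for all changes of the weight vector.
3) We attach such an event to each missed set and show that the events are disjoint. This gives (9).
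4) We apply (9) to $m+p$ random examples to bound the $p$th moment of the error.

The idea of proving domination of a random subset with small but controlled probability, by a volume computation, comes from work on sparsification by Reis and Rothvoss [21] and by Basu, Kothari, Meka and Tudose [22]. The lattice construction used here is different from theirs. The proof in [13] also passes through a deterministic statement about deleted subsets.

## IV. Examples

*Hard-margin SV machines.* Here $b=0$ and $A=\sum_j|\alpha_j|=\|\hat w\|^2$. Suppose $\|\hat w\|\le R$, and choose $n$ with $\epsilon_n^*\le1$, as a covering argument at unit margin requires. Then (11) gives

$$G\le2\ln n+\frac1{36}.$$

So, up to constants, $G$ never exceeds the logarithm of the covering bound of [1].

It can be much smaller. If $\lambda_i=i^{-a}$ with $a>1$, the condition $\epsilon_n^*\le1$ forces $j^*$, and hence $\ln n$, to be at least of order $R^{2/(a-1)}$. The first bound in (11) gives $G=O(R^{2/a})$. The radius–margin bound is of order $R^2$.

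*Soft-margin SV machines.* With slacks $\xi_j=(1-y_ju_j)_+$, condition (2) gives $\sum_j|\alpha_j|=\|\hat w\|^2+C\sum_j\xi_j$. Hence $b\le2\sum_j\xi_j+2\|\hat w\|^2/C$, and (7) yields

$$\operatorname{err}(\hat w)=O\!\left(\frac{\sum_j\xi_j+\|\hat w\|^2/C+G+\ln(e/\delta)}{m}\right)$$

with an absolute constant and no factor of $\ln m$.

*Logistic regression with noisy labels.* Fix $C$, so that $h_j\le C/4$ and $A\le Cm/4$. For the periodized Gaussian kernel of [1], $\lambda_i=c_1e^{-c_2i^2}$, and (11) gives $G=O(\ln^{3/2}m)$. For every distribution of inputs and labels, (6) gives

$$\operatorname{err}(\hat w)\le\frac bm+\frac{\sqrt{2bt}}m+O\!\left(\frac{\ln^{3/2}m+t}{\gamma m}\right).$$

If instead $\mu_i=O(i^{-a})$ with $a>1$, then (12) bounds the cost of fitting by $O(m^{1/a-1}/\gamma)$ at fixed confidence, with no assumption on eigenfunctions. For fixed $\gamma$ and $a>2$, this is of smaller order than $m^{-1/2}$.

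*Choosing a kernel.* Given $M$ kernels or regularization constants fixed in advance, (6) holds for all of them at once with $\delta/M$ in place of $\delta$. It therefore holds for the one that minimizes $B$.

For logistic regression with $C=1$, the Laplace approximation to the negative log evidence [18] is

$$\mathcal L=F(\hat w)+\tfrac12\ln\det\nabla^2F(\hat w).$$

Take $\gamma=1$. Each exceptional example has loss greater than $1/8$, so $B\le48\mathcal L$ by (8). Thus $\operatorname{err}(\hat w)=O\big((\mathcal L+\ln(e/\delta))/m\big)$ with probability at least $1-\delta$, for every kernel and distribution.

## V. Conclusion

We have bounded the test error of a convex kernel machine by a training count, a log-determinant that enters linearly, and sampling terms. The bound is computed from the training data and applies to every kernel. The eigenvalue formula of [1] reappears as an upper estimate of the determinant.

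The result concerns exact minimizers with one real output, and we have not optimized the constant 24. Particular losses can admit smaller penalties. For squared loss, the classical leave-one-out formula gives part 1 of Theorem 1 with the degrees of freedom $\operatorname{tr}[CK(I+CK)^{-1}]$ in place of $G$. Appendix B shows that no such replacement is possible for logistic loss.

## Appendix A: Proof of Theorem 1

### Step One

**Lemma 6:** Let $g_1,\dots,g_d\in\mathcal S$ and $c_1,\dots,c_d>0$. Let $\mathcal C$ be the set of $r\in\mathbb R^d$ such that

$$2\sum_jc_jr_jn_j\le\|v\|^2+\sum_jc_j\big(\langle v,g_j\rangle-n_j\big)^2\qquad\text{for all }v\in\mathcal S,\ n\in\mathbb Z^d.\tag{13}$$

Then $\mathcal C\subset[-\frac12,\frac12]^d$ and

$$\operatorname{vol}(\mathcal C)=\det\Big(I+\sum_jc_j\,g_j\otimes g_j\Big)^{-1}.$$

*Proof:* Taking $v=0$ and $n$ equal to plus or minus a coordinate vector gives the inclusion.

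Let $Q$ be the Gram matrix of the $g_j$, let $D=\operatorname{diag}(c_j)$, and put $M=(Q+D^{-1})^{-1}$. The right side of (13) is minimized at $v=\sum_j(Mn)_jg_j$, where it equals $n^\top Mn$.

Set $\theta=M^{-1}Dr$. Then (13) says that $2\theta^\top Mn\le n^\top Mn$ for all $n$, or equivalently

$$\theta^\top M\theta\le(\theta-n)^\top M(\theta-n)\qquad\text{for all }n\in\mathbb Z^d.$$

This is the Voronoi cell of $\mathbb Z^d$ for the positive definite form $M$. Its integer translates tile $\mathbb R^d$, so it has volume one. The map $r\mapsto\theta$ has determinant $\det(I+QD)=\det(I+\sum_jc_jg_j\otimes g_j)$. □

Let $\varphi(\tau)=\operatorname{dist}(\tau,\mathbb Z)^2$. For $|r|\le\frac12$ and $a\ge0$, define

$$\Gamma(r,\tau)=\frac{\varphi(r+\tau)+\varphi(r-\tau)}2-r^2,\qquad\Psi(r,a)=\int_0^a\frac{\Gamma(r,\tau)}{\tau^2}\,d\tau.$$

The function $\Gamma(r,\cdot)$ is even and has period one. With $\eta=\frac12-|r|$, direct computation gives

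$$\Gamma(r,\tau)=\tau^2-(\tau-\eta)_+\qquad(0\le\tau\le\tfrac12).\tag{14}$$

For $|r|<\frac12$, the integral defining $\Psi$ is therefore finite. We disregard the boundary of the cube, which has volume zero.

**Lemma 7:** If $r\in\mathcal C\cap(-\frac12,\frac12)^d$, $v\in\mathcal S$ and $a_j=|\langle v,g_j\rangle|$, then

$$\|v\|^2+\sum_jc_j\,a_j\Psi(r_j,a_j)\ge0.\tag{15}$$

*Proof:* Put $\tau_j=\langle v,g_j\rangle$, and let $n_j$ be an integer nearest to $r_j+\tau_j$. Then

$$(\tau_j-n_j)^2-2r_jn_j=\varphi(r_j+\tau_j)-r_j^2-2r_j\tau_j.$$

Substitute this in (13), do the same for $-v$, and average. The linear terms cancel, leaving

$$\|v\|^2+\sum_jc_j\Gamma(r_j,a_j)\ge0.$$

Apply this to $\omega v$, divide by $\omega^2$, and integrate over $0<\omega\le1$. □

**Lemma 8:** Let $|r|<\frac12$ and $\eta=\frac12-|r|$.

1) For all $a\ge0$, $\Psi(r,a)\le4a/(2+3a)$.
2) If $\eta\le\gamma/48$ and $a\ge\gamma/3$, then $\Psi(r,a)<-4/3$.

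*Proof:* By (14) and periodicity, $\Gamma(r,\tau)\le\min(\tau^2,\frac14)$. For $a\le\frac12$, this gives $\Psi\le a\le4a/(2+3a)$. For $a\ge\frac12$, it gives $\Psi\le1-1/(4a)$. The latter is at most $4a/(2+3a)$, because $4a^2-5a+2>0$.

For the second part, $\Gamma$ is nondecreasing in $\eta$, so we may assume $\eta=\gamma/48$. Put $a_0=16\eta=\gamma/3$. By (14),

$$\Psi(r,a_0)=a_0-\ln16+\frac{15}{16}<-\frac32.$$

On $[a_0,\frac12]$, we have $\Gamma\le\eta-\tau/2\le0$. Everywhere, $\Gamma\le\eta^2$, so the part of the integral beyond $\frac12$ is at most $2\eta^2<0.001$. □

### Step Two

Fix a feasible training sample and the choices in (5). Let $\mathcal R$ be the set of nonexceptional indices. For $v\in\mathcal S$, write $\Delta_j=\langle v,z_j\rangle$.

Call $V\subset\mathcal R$ *dominated* if

$$\sum_{j\in J}|\alpha_j\Delta_j|<\frac12\|v\|^2+\sum_{j\in\mathcal R\setminus J}\frac{|\alpha_j|\Delta_j^2}{2s_j+|\Delta_j|}\tag{16}$$

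for every $v\ne0$ and every $J\subset V$ such that $|\Delta_j|\ge\gamma s_j$ for all $j\in J$. Every subset of a dominated set is dominated.

**Lemma 9:** For $0<q\le\gamma/24$, a $q$-random subset of $\mathcal R$ is dominated with probability at least $(1-q)^{24G/\gamma}$.

*Proof:* Indices with $\alpha_j=0$ affect neither (16) nor $G$, so we discard them. If none remain, the claim is trivial.

First let $q=q_0:=\gamma/24$. Apply Lemma 6 with

$$g_j=\frac{z_j}{3s_j},\qquad c_j=\frac92|\alpha_j|s_j.$$

Then $c_j\,g_j\otimes g_j=\frac12h_j\,z_j\otimes z_j$. So a uniform point $r$ of the cube lies in $\mathcal C$ with probability at least $e^{-G}$. The set

$$V=\{j:\tfrac12-|r_j|\le\gamma/48\}$$

is $q_0$-random. We claim that it is dominated whenever $r\in\mathcal C$.

Dividing (15) by two gives

$$\frac12\|v\|^2+\sum_j|\alpha_j\Delta_j|\cdot\frac34\Psi\Big(r_j,\frac{|\Delta_j|}{3s_j}\Big)\ge0.$$

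By Lemma 8, the factor $\frac34\Psi$ is at most $|\Delta_j|/(2s_j+|\Delta_j|)$ for every $j$. It is strictly less than $-1$ if $j\in V$ and $|\Delta_j|\ge\gamma s_j$. This proves (16) for nonempty $J$. For empty $J$, (16) holds because $v\ne0$.

Now let $q<q_0$, and write $1-q=(1-q_0)^\beta$ with $0<\beta<1$. For any family $\mathcal D$ closed under taking subsets,

$$\mathbb P_q(\mathcal D)\ge\mathbb P_{q_0}(\mathcal D)^\beta.\tag{17}$$

This is standard [23, Ch. 2], and follows by induction on the size of the ground set. Put $p=1-q_0$. Let $a\ge a'$ be the $\mathbb P_{q_0}$-probabilities of $\mathcal D$ given that the last element is absent and present, respectively. By induction,

$$\mathbb P_q(\mathcal D)\ge p^\beta a^\beta+(1-p^\beta)a'^\beta.$$

The increments of the concave function $\tau^\beta$ decrease, so

$$\big(pa+(1-p)a'\big)^\beta-(pa)^\beta\le a'^\beta-(pa')^\beta.$$

These two inequalities give (17).

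The required probability is therefore at least $e^{-\beta G}$. Since $\beta\le-\ln(1-q)/q_0$, this is at least $(1-q)^{G/q_0}$. □

### Step Three

*Proof of Theorem 3:* For a missed set $I$, a superscript $I$ marks quantities computed from the examples outside $I$. Let $V$ be a $q$-random subset of $\{1,\dots,N\}$. Let $\Omega_I$ be the event that

- $I\subset V$;
- $V$ contains no exceptional index of the sample outside $I$;
- $V\cap\mathcal R^I$ is dominated for that sample.

These conditions concern disjoint sets of indices. By Lemma 9,

$$\mathbb P(\Omega_I)\ge q^{|I|}(1-q)^{B_I}.$$

It remains to show that the events $\Omega_I$ are disjoint.

Suppose that $\Omega_I$ and $\Omega_J$ both occur, with $I\ne J$. Put $v=\hat w^J-\hat w^I$ and $\Delta_j=\langle v,z_j\rangle$.

Each $j\in J\setminus I$ belongs to $V$, and hence to $\mathcal R^I$. Since $\hat w^J$ makes a mistake on this example, (3) gives $|\Delta_j|\ge\gamma s_j^I$. Likewise, each $j\in I\setminus J$ lies in $V\cap\mathcal R^J$ and has $|\Delta_j|\ge\gamma s_j^J$. One of these two sets is nonempty, so $v\ne0$.

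For $j\notin I\cup J$, define

$$D_j^I=\ell_j(u_j^J)-\ell_j(u_j^I)+\alpha_j^I\Delta_j,\qquad D_j^J=\ell_j(u_j^I)-\ell_j(u_j^J)-\alpha_j^J\Delta_j.$$

Both are finite, since $j$ is a training example for both machines, and both are nonnegative by (2). Combining (16) with (4), for each machine in turn, gives

$$\sum_{j\in J\setminus I}|\alpha_j^I\Delta_j|<\frac12\|v\|^2+\sum_{j\notin I\cup J}D_j^I,\qquad\sum_{j\in I\setminus J}|\alpha_j^J\Delta_j|<\frac12\|v\|^2+\sum_{j\notin I\cup J}D_j^J.$$

Adding these,

$$\sum_{j\in J\setminus I}|\alpha_j^I\Delta_j|+\sum_{j\in I\setminus J}|\alpha_j^J\Delta_j|<\|v\|^2+\sum_{j\notin I\cup J}(\alpha_j^I-\alpha_j^J)\Delta_j.\tag{18}$$

By (2),

$$\|v\|^2=\sum_{j\notin J}\alpha_j^J\Delta_j-\sum_{j\notin I}\alpha_j^I\Delta_j.$$

The right side of (18) therefore equals

$$\sum_{j\in I\setminus J}\alpha_j^J\Delta_j-\sum_{j\in J\setminus I}\alpha_j^I\Delta_j,$$

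which is at most the left side. This contradiction proves disjointness, and hence (9). □

### Step Four

*Proof of Theorem 1, part 1:* Let $T$ be the set of leave-one-out mistakes. The empty set and the singletons of $T$ are missed. Thus

$$q\sum_{j\in T}(1-q)^{B_{\{j\}}}\le1-(1-q)^B.$$

Divide by $q$ and let $q\to0$ to obtain $|T|\le B$.

*Proof of part 2:* Fix $q\le\gamma/24$ and an integer $p\ge0$. Draw $m+p$ independent examples. Given the examples outside a set $I$ of size $p$, and provided they are feasible, $I$ is missed with probability $\operatorname{err}(\hat w^I)^p$. Keep only these sets in (9) and take expectations:

$$\binom{m+p}p\,q^p\,\mathbb E\big[\operatorname{err}(\hat w)^p(1-q)^B\big]\le1.$$

Infeasible samples contribute zero. Put $Z=qm\operatorname{err}(\hat w)$. Since $\binom{m+p}p\ge m^p/p!$,

$$\mathbb E\Big[\frac{Z^p}{p!}(1-q)^B\Big]\le1.$$

Average over $p$ with the weights $1/((p+1)(p+2))$, which sum to one. We have

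$$\sum_{p\ge0}\frac{Z^p}{(p+2)!}=\frac{e^Z-1-Z}{Z^2}\ge\frac{e^Z}{(2+Z)^2},$$

where the inequality is a rearrangement of $e^Z\ge(1+Z/2)^2$. By Markov's inequality, with probability at least $1-\delta$,

$$Z\le B\ln\frac1{1-q}+\ln\frac1\delta+2\ln(2+Z).\tag{19}$$

We shall also use

$$\ln\frac1{1-q}\le q+\frac{q^2}{2(1-q)}.\tag{20}$$

To obtain (7), take $q=\gamma/24$ in (19) and use $2\ln(2+Z)\le Z/2+2$.

To obtain (6), apply (19) with $q=1/n$ and confidence parameter $\delta/m$, for each integer $n$ with $24/\gamma\le n\le m$. For such $n$, we have $2+Z\le m$. So, with probability at least $1-\delta$, all of them satisfy

$$m\operatorname{err}(\hat w)\le B+\frac{B}{2(n-1)}+nt.\tag{21}$$

Inequality (21) is trivially true for $n>m$, because $t>1$. We may therefore choose

$$n=1+\Big\lceil\frac{24}\gamma+\sqrt{\frac B{2t}}\,\Big\rceil.$$

The last two terms of (21) then sum to at most $\sqrt{2Bt}+(2+24/\gamma)t$, which gives (6). □

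## Appendix B: Sharpness of the Determinant Term

Both examples use logistic loss with $C=1$ and all labels equal to $1$. By the proof of Corollary 4, an example is regular with length $s_j=1+e^{-u_j}$ whenever $u_j\ge\gamma s_j$. We select all such examples.

**Proposition 10:** For every $\gamma\in(0,1]$, inequality (6) becomes false if the constant 24 in (5) is replaced by a number less than one.

*Proof:* Take inputs $0,1,\dots,N$ whose feature vectors are orthogonal and have a common length $a$. Give input $0$ probability $1-\epsilon$, and divide the rest equally among the other inputs.

An input seen $n$ times receives the prediction $u$ that solves $u=na^2/(1+e^u)$. Its copies together contribute $\ln(1+u/s)$ to $G$, where $s=1+e^{-u}$. Choose $a$ so that $u/s=\gamma$ when $n=1$. Since $u/s$ increases with $n$, every example is regular, and $b=0$.

Let $m\to\infty$ with $N=m^3$. With probability tending to one, no nonzero input is repeated and $(\epsilon+o(1))m$ of them are seen. Input $0$ contributes $O(\ln m)$ to $G$. Hence

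$$\frac G{\gamma m}\le\epsilon\,\frac{\ln(1+\gamma)}\gamma+o(1)\le\epsilon+o(1).$$

Every unseen input receives the prediction $0$, which is a mistake. So $\operatorname{err}(\hat w)\to\epsilon$, while the sampling terms in (6) tend to zero. □

The next example shows that the logarithms of large eigenvalues are needed in part 1 of Theorem 1.

**Proposition 11:** For all large $L$, there are $L+1$ examples with features in $\mathbb R^3$ for which $b=0$ at $\gamma=1$, $G=O(L\ln L)$, and there are at least $L$ leave-one-out mistakes. In particular, part 1 of Theorem 1 fails if $G$ is replaced by any constant multiple of the rank or of the degrees of freedom.

*Proof:* Put $M=L^2$. For $0\le j\le L$, set

$$\alpha_j=\tfrac15M^{-3j},\qquad u_j=\ln(1/\alpha_j-1),\qquad c=\Big(\sum_j\alpha_ju_j\Big)^{1/2}.$$

Define $z_j=(u_j/c,\ p_j)\in\mathbb R\times\mathbb R^2$, where

$$p_j=M^{2j}(1,j)\quad(j\ge1),\qquad p_0=-\sum_{j=1}^LM^{-j}(1,j).$$

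Then $\sum_j\alpha_jz_j=(c,0,0)$, and this vector has inner product $u_j$ with $z_j$. Since $\alpha_j=1/(1+e^{u_j})$, condition (2) holds, so $\hat w=(c,0,0)$.

We have $u_j\ge\ln4>\frac54\ge s_j$, so $b=0$. Also

$$G\le3\ln\Big(1+\sum_j\|z_j\|^2\Big)=O(L\ln L).$$

Fix $l\ge1$, and let $F_l$ be the objective without example $l$. For any $v$, with $\Delta_j=\langle v,z_j\rangle$,

$$F_l(\hat w-v)-F_l(\hat w)=\frac12\|v\|^2+\sum_{j\ne l}D_j-\alpha_l\Delta_l,\tag{22}$$

where $D_j=\ell_j(u_j-\Delta_j)-\ell_j(u_j)-\alpha_j\Delta_j\ge0$. Since the loss is decreasing, $D_j\le\alpha_j|\Delta_j|$ when $\Delta_j\le0$. Since $\ell_j''\le e\alpha_j$ within distance one of $u_j$, we have $D_j\le2\alpha_j\Delta_j^2$ when $|\Delta_j|\le1$.

Take $v=2u_lM^{-2l}(0,\,1+2l,\,-2)$. For $j\ge1$,

$$\Delta_j=2u_lM^{2(j-l)}\big(1+2(l-j)\big).$$

In particular, $\Delta_l=2u_l$. Note that $1\le u_l=o(M)$ uniformly in $l$, and that $\|p_0\|\le1$ for large $L$. The other terms of (22) are bounded as follows.

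- For $j=l+i$ with $i\ge1$, we have $\Delta_j<0$, so $D_j\le4i\,M^{-i}\alpha_lu_l$.
- For $j=l-i$ with $i\ge1$, including $j=0$, we have $|\Delta_j|\le10i\,u_lM^{-2i}\le1$, so $D_j\le200i^2M^{-i}\alpha_lu_l^2$.
- Finally, $\frac12\|v\|^2\le250\,l^2M^{-l}\alpha_lu_l^2$.

Their sum is $O(\alpha_lu_l^2/M)$, which is at most $\alpha_lu_l$ for large $L$. So the minimum of (22) over $v$ is at most $-\alpha_lu_l$.

All terms of (22) except the last are nonnegative, so the minimizing $v$ has $\Delta_l\ge u_l$. The machine trained without example $l$ therefore predicts $u_l-\Delta_l\le0$ on it, which is a mistake. □
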